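\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,times}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\oF}{\overline F}
\newcommand{\hV}{\widehat V}
\newcommand{\dd}{\mathrm d}
\newcommand{\inprob}{\stackrel{\mathbb P}{\rightarrow}}

\title{\bf Sharp Error Bounds for Nested Sampling via Sequential Monte Carlo with Tuned Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

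\begin{document}
\maketitle

\begin{abstract}
Salomone et al.\ proved that adaptive nested sampling via sequential Monte Carlo (ANS-SMC) is consistent for a Lipschitz, square-integrable likelihood when its moves are built from kernels fixed before the run. In practice the kernels are fitted to the particles that they then move. We analyse the algorithm under an arbitrary fitting rule, for any integrable likelihood without plateaus. We determine its worst-case error on bounded functions, up to a constant factor, in terms of the number $N$ of particles and the entropy of the class of available kernels. In particular, an entropy bound guarantees consistency if and only if it is $o(N)$ at every scale. A central limit theorem holds when the fitted kernels stabilise. The positive results also cover the original nested sampling algorithm. As applications, we obtain consistency and asymptotic normality for random walks scaled by the empirical covariance, and consistency for differential evolution moves.
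\end{abstract}

\section{Introduction}

A basic task in Bayesian computation is to evaluate the evidence and posterior expectations,
\[
\cZ=\eta(\cL)=\int_E\cL(x)\,\eta(\dd x),\qquad \pi(\varphi)=\eta(\varphi\cL)/\cZ,
\]
where $\eta$ is a prior on a space $E$ and $\cL$ is a likelihood. \emph{Nested sampling} (NS; \citealp{Skilling}) does this with $N$ particles. It repeatedly discards the particle of lowest likelihood and draws a replacement above that level, often by Markov chain Monte Carlo (MCMC). \citet{Salomone} recast this idea as sequential Monte Carlo (SMC). Their adaptive algorithm, ANS-SMC, discards a fixed fraction of the particles at each iteration, and then resamples and moves the whole population.

Their main result (Proposition 2 of that paper) assumes that $\cL\in L^2(\eta)$ is Lipschitz with almost everywhere non-zero gradient, and that the stopping tolerance is not a critical value. The moves must be built from $\eta$-reversible kernels fixed before the run. The estimators of $\cZ$ and of $\pi(\varphi)$, for continuous $\varphi\in L^2(\eta)$, then converge in probability.

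Fixed kernels are a real restriction, because the constrained priors shrink quickly and their shapes are not known in advance. The factor analysis experiment of \citet{Salomone} itself uses the empirical covariance of the particles, and their discussion names the tuning of moves as a subject for further theory. Other implementations use differences between particles as increments \citep{terBraak,Alvey}. Invariance alone does not justify such schemes. A kernel that preserves a distribution can distort the sample that was used to choose it.

The closest earlier results are as follows. \citet{CG} prove a central limit theorem (CLT) for the particle system underlying ANS-SMC, with fixed kernels and further conditions on the level sets. \citet{Beskos} prove a law of large numbers and a CLT for SMC whose kernels depend smoothly on a fixed number of empirical averages. They also show that tuning invariant kernels leaves the asymptotic variance unchanged. Their weights must be strictly positive, which excludes likelihood constraints. \citet{Arbel} treat a smooth family of fitted transport maps between fixed targets, and use a uniform law of large numbers to show that consistency does not require the fitted maps to converge. For NS itself, \citet{CR} prove a CLT under exact sampling and pose the MCMC case as an open problem, while \citet{CDGR} treat the analogous splitting algorithm for diffusions.

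This paper makes the following contributions.
\begin{enumerate}
\item We bound the error for every $N$ and every tuning rule in terms of the entropy of the class of kernels (Proposition~\ref{p:upper}). For ANS-SMC the bound is attained, up to a constant, for every $N$ and every entropy profile (Proposition~\ref{p:lower}). This pair is our main result.
\item We extend the consistency theorem of \citet{Salomone} to arbitrary tuning within classes of entropy $o(N)$, which is the exact threshold. Smoothness, reversibility and the condition on the tolerance are not needed, and $L^2$ is relaxed to $L^1$ (Proposition~\ref{p:cons}). We add a CLT (Proposition~\ref{p:clt}).
\item We apply the theory to empirical covariance tuning (Proposition~\ref{p:cov}). Under almost everywhere continuity, we also prove consistency for every tuned symmetric random walk (Proposition~\ref{p:rw}).
\end{enumerate}
No mixing assumption is made. Several of the tools are classical: the decomposition into local sampling errors \citep{DelMoral}, chaining with brackets \citep{Ossiander,vdG}, lower bounds from hypercubes of local perturbations (as in \citealp{BM}), and the compactness argument of \citet{Wald}. The main additional step is to control the conditional variances, which themselves depend on the tuning (Lemma~\ref{l:bern}).

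Section~\ref{s:alg} describes the algorithms and Section~\ref{s:ent} defines the entropy. Section~\ref{s:main} states the general results, Section~\ref{s:rw} treats random walks, and Section~\ref{s:disc} discusses limitations. The longer proofs are in the appendix.

\section{Nested sampling with tuned moves}\label{s:alg}

Throughout, $E$ is a standard Borel space, all functions are measurable, and $\cL\ge0$ satisfies
\begin{equation}\label{e:standing}
\eta(\cL)<\infty,\qquad \eta(\cL=l)=0\quad\text{for every }l.
\end{equation}
Put $\oF(l)=\eta(\cL\ge l)$ and $U=\oF\circ\cL$. Then $\oF$ is continuous and $U$ is uniform on $[0,1]$ under $\eta$. We write $\eta_{[u]}=\eta(\,\cdot\mid U<u)$ for the constrained prior of mass $u$.

Let $A_l=\{\cL\ge l\}$. An \emph{$l$-move} is an $\eta$-invariant Markov kernel $M$ with $M(x,A_l)=1$ for $x\in A_l$ and $M(x,\cdot)=\delta_x$ for $x\notin A_l$. Each $\eta$-reversible kernel $K$ gives the $l$-move
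\begin{equation}\label{e:metro}
M_{K,l}(x,\dd y)=K(x,\dd y)\I_{A_l}(y)+K(x,A_l^c)\delta_x(\dd y),\qquad x\in A_l .
\end{equation}

\textbf{Algorithm 1.} Fix integers $1\le k<N$, put $\alpha_N=1-k/N$, and choose $h\in\{1,k/N\}$. Draw $N$ live particles independently from $\eta$. For $t=1,2,\dots$, do the following.
\begin{enumerate}
\item \textbf{Select.} Remove the $k$ live particles of lowest likelihood, breaking ties in any way. Let $L_t$ be the largest removed likelihood. The other $N-k$ live particles are the \emph{survivors}.
\item \textbf{Tune.} Choose an $L_t$-move $M_t$ by any measurable rule. The rule may use the entire history and auxiliary randomness, such as pilot moves.
\item \textbf{Resample and mutate.} Draw $hN$ new particles independently, each by applying $M_t$ to a uniformly chosen survivor. If $h=1$ they form the new live set. If $h=k/N$ they join the survivors.
\end{enumerate}
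ANS-SMC is the case $h=1$, $k=\lfloor N(1-\alpha)\rfloor$, with $\alpha\in(0,1)$ fixed. NS is the case $k=1$, $h=1/N$. Except in the CLTs, we use only that the new particles are conditionally independent with the stated \emph{average} law. Stratified and residual resampling are therefore also covered.

Give weight $\alpha_N^{s-1}/N$ to each particle removed at an iteration $s\le t$, and weight $\alpha_N^t/N$ to each particle that is live after iteration $t$. This defines a probability measure $\Gamma_t$, which estimates the prior. Let $S_t\le\Gamma_{t-1}$ be the part of $\Gamma_{t-1}$ contributed by the survivors of iteration $t$. Its mass is $\alpha_N^t$. The estimators, and the stopping rule of \citet{Salomone} with tolerance $\epsilon\in(0,1)$, are
\begin{equation}\label{e:est}
\cZ^{N,t}=\Gamma_t(\cL),\quad \pi^{N,t}(\varphi)=\frac{\Gamma_t(\varphi\cL)}{\Gamma_t(\cL)},\quad
T^N=\inf\{t\ge1:S_t(\cL)\le\epsilon\,\Gamma_{t-1}(\cL)\}.
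\end{equation}
We use this rule for NS too. We regard the algorithm as running for all $t$, so that stopping only selects the output.

Fix $\tau\ge1$ and put $\bar t=\lfloor\tau/h\rfloor$, so that the first $\bar t$ iterations create at most $\tau N$ new particles. A run \emph{uses} a deterministic class $\cM$ of $\eta$-invariant kernels if $M_t\in\cM$ for all $t\le\bar t$.

\begin{remark}
\citet{Salomone} use $\alpha^t$, and \citet{Skilling} uses $e^{-t/N}$, in place of $\alpha_N^t$. For $t\le\bar t$ this multiplies every weight by $1+O(1/N)$, which affects none of the asymptotic statements below.
\end{remark}

\section{Entropy of a class of kernels}\label{s:ent}

For kernels, $Q\le M$ means that $Q(x,\cdot)\le M(x,\cdot)$ for every $x$. The \emph{loss} of a sub-Markov kernel $Q$ is $\eta(1-Q1)$. If $Q\le M$ with $M$ Markov and $\eta$-invariant, then $\eta Q\le\eta$ and
\begin{equation}\label{e:bracket}
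0\le Mg-Qg\le 1-Q1\qquad\text{for all }g:E\to[0,1].
\end{equation}
The loss of a product of such kernels is at most the sum of their losses, because $1-Q_1\cdots Q_m1=\sum_jQ_1\cdots Q_{j-1}(1-Q_j1)$.

A \emph{$\delta$-net} for $\cM$ is a set of sub-Markov kernels of loss at most $\delta$ such that each $M\in\cM$ satisfies $Q\le M$ for some member $Q$. For $i\ge0$, the \emph{entropy} $H_i(\cM)\in[0,\infty]$ is the logarithm of the smallest size of a $2^{-i}$-net. For a profile $0=H_0\le H_1\le\cdots$ define
\begin{equation}\label{e:R}
R_N(H)=\sum_{i\ge0}\phi_i(1+H_i),\qquad \phi_i(y)=\min\Big\{2^{-i},\sqrt{2^{-i}y/N}\Big\},
\end{equation}
and write $R_N(\cM)$ when $H_i=H_i(\cM)$. Each $\phi_i$ is non-decreasing and subadditive, and $\phi_i/2\le\phi_{i+1}\le\phi_i/\sqrt2$. Also $R_N\ge N^{-1/2}$. By dominated convergence, profiles $H^N$ satisfy
\begin{equation}\label{e:iff}
R_N(H^N)\to0\quad\Longleftrightarrow\quad H_i^N=o(N)\ \text{ for every }i.
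\end{equation}
If $H_i\le pi$ with $p\ge1$, as for any class described by $p$ bits, then $R_N=O(\sqrt{p/N})$. If $1+H_i=2^{\gamma i}$, then $R_N$ has order $N^{-1/2}$ for $\gamma<1$, order $N^{-1/2}\log N$ for $\gamma=1$, and order $N^{-1/(1+\gamma)}$ for $\gamma>1$.

For unbounded integrands we need one more notion. A class, or a sequence of classes, is \emph{dominated} if there are a constant $\kappa$ and an $\eta$-invariant Markov kernel $\overline M$ such that $M\le\kappa\overline M$ for every member $M$. A fixed finite class is dominated.

The next lemma shows that the random level costs almost no entropy, however rough the likelihood is. For a class $\cK$ of $\eta$-reversible kernels, let $\cM_r(\cK)=\{M_{K,l}^j:K\in\cK,\ l\ge0,\ 1\le j\le r\}$.

\begin{lemma}\label{l:metro}
(a) With $b=\lceil\log_2(3r)\rceil$, we have $H_i(\cM_r(\cK))\le H_{i+b}(\cK)+i+b+\log r$. Hence $R_N(\cM_r(\cK))\le C_rR_N(\cK)$. If $\cK$ is dominated, so is $\cM_r(\cK)$.

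(b) Let $\eta$ have a density on $\R^d$, and let $\cK$ consist of Metropolis--Hastings kernels for $\eta$. Suppose that their proposal densities are covered by $n$ brackets $0\le\underline q\le q\le\overline q$ with $\iint\eta(x)(\overline q-\underline q)(x,y)\,\dd x\,\dd y\le\delta$. Then $\cK$ has a $2\delta$-net of size at most $n$.
\end{lemma}

\begin{proof}
(a) Let $Q\le K$ have loss $\delta$, and let $\oF(l)\in I=[u,v]$. Since $U<u$ implies $\cL>l$, and $U>v$ implies $\cL<l$, the kernel $M_{K,l}$ is bounded below by
\[
Q_I(x,\dd y)=\I_{U(x)>v}\delta_x(\dd y)+\I_{U(x)<u}\big[Q(x,\dd y)\I_{U(y)<u}+Q(x,\{U>v\})\delta_x(\dd y)\big].
\]
Now $1-Q_I1\le\I_{U\in I}+(1-Q1)+Q\I_{U\in I}$, so $Q_I^j$ has loss at most $j\{\delta+2(v-u)\}$. Let $Q$ range over a $2^{-i-b}$-net, $I$ over the closed dyadic intervals of length $2^{-i-b}$, and $j$ over $1,\dots,r$. This gives the entropy bound, and the bound on $R_N$ follows from the properties of $\phi_i$. If $K\le\kappa\overline K$, then $M_{K,l}^j\le(\Id+\kappa\overline K)^r$.

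(b) Put $a_q(x,y)=\min\{q(x,y),\eta(y)q(y,x)/\eta(x)\}$, with $a_q=0$ where $\eta(x)=0$. This is monotone in $q$. Every kernel whose proposal lies in the bracket is therefore bounded below by
\[
a_{\underline q}(x,y)\,\dd y+\Big(1-\int a_{\overline q}(x,z)\,\dd z\Big)^+\delta_x(\dd y).
\]
The loss is at most $\iint\eta(x)(a_{\overline q}-a_{\underline q})(x,y)\,\dd x\,\dd y\le2\delta$.
\end{proof}

\section{Tuned ANS-SMC}\label{s:main}

The first result holds for every version of Algorithm 1. The tuning rule need not be continuous, and its output need not converge.

\begin{proposition}[Error bound]\label{p:upper}
There is a constant $C_\tau$, depending only on $\tau$, such that every run that uses $\cM$ satisfies
\[
\E\max_{0\le t\le\bar t}|\Gamma_t(f)-\eta(f)|\le C_\tau R_N(\cM)\qquad\text{for all }f:E\to[0,1].
\]
In particular, if $\cM=\cM_r(\cK)$ then $\E\max_{t\le\bar t}|\cZ^{N,t}-\cZ|\le C_{\tau,r}\|\cL\|_\infty R_N(\cK)$.
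\end{proposition}

The bound cannot be improved, even for a linear likelihood and moves of the form \eqref{e:metro}.

\begin{proposition}[Matching lower bound]\label{p:lower}
Let $\eta$ be uniform on $(0,1)$, let $\cL(x)=x$, and fix $\alpha\in(0,1)$. There is $c_\alpha>0$ with the following property. For every $N\ge1/(1-\alpha)$ and every profile $H$, there are a finite class $\cK$ of $\eta$-reversible kernels with $H_i(\cK)\le H_i$ for all $i$, and a tuning rule with values in $\cM_1(\cK)$, such that ANS-SMC satisfies
\[
\E|\cZ^{N,T'}-\cZ|\ge c_\alpha R_N(H)
\]
for every almost surely finite stopping time $T'\ge1$, including $T^N$.
\end{proposition}

Thus $R_N(H)$ is the exact order of the worst-case error. In this example the estimator lies in $[0,1]$. By \eqref{e:iff}, it is therefore inconsistent as soon as $H_i^N/N\not\to0$ for some $i$.

We next show that the opposite condition suffices for consistency. Say that $Y_N\to y$ \emph{completely} if $\sum_N\P(|Y_N-y|>\delta)<\infty$ for every $\delta>0$. This implies almost sure convergence under any coupling of the runs. Put
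\[
\cE_N(f)=\max_{0\le t\le\bar t}|\Gamma_t(f)-\eta(f)|+\max_{1\le t\le\bar t}\big|S_t(f)-\eta\big(f\I_{U<\alpha_N^t}\big)\big|.
\]
The function $\xi(u)=\pi(U<u)$ increases strictly and continuously from $0$ to $1$. Let $\xi(u_\epsilon)=\epsilon$. Whenever we use the stopping rule \eqref{e:est} in a limit theorem, we take $\tau\ge T+1$ for ANS-SMC, where $T=\min\{t:\alpha^t\le u_\epsilon\}$, and $\tau>\log(1/u_\epsilon)$ for NS.

\begin{proposition}[Consistency]\label{p:cons}
Suppose that the run with $N$ particles uses $\cM_N$, where $H_i(\cM_N)=o(N)$ for every $i$.
\begin{enumerate}
\item[(i)] If $f$ is bounded, then $\cE_N(f)\to0$ completely.
\item[(ii)] If $(\cM_N)$ is dominated, then $\cE_N(f)\to0$ in probability for $f\in L^1(\eta)$, and completely for $f\in L^2(\eta)$.
\item[(iii)] For ANS-SMC or NS, suppose that $\cE_N(\cL)$ and $\cE_N(\varphi\cL)$ tend to zero in one of these two senses. Then, in the same sense,
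\[
\cZ^{N,T^N}\to\cZ,\qquad \pi^{N,T^N}(\varphi)\to\pi(\varphi).
\]
Likewise $T^N/N\to\log(1/u_\epsilon)$ for NS, and $T^N\to T$ for ANS-SMC if $\alpha^T\ne u_\epsilon$.
\end{enumerate}
In particular, for dominated classes both estimators are consistent for every $\varphi\in L^1(\pi)$ and every tolerance $\epsilon$.
\end{proposition}

\begin{remark}
This contains Proposition 2 of \citet{Salomone}. Their hypotheses imply \eqref{e:standing}, since the gradient of a Lipschitz function vanishes almost everywhere on each level set. Their first $T+1$ base kernels form a finite class, to which Lemma~\ref{l:metro} applies. Their estimates for individual likelihood shells are increments of $(\Gamma_{t-1}-S_t)(\cL)$, and so converge as well. Under their assumption $\cL\in L^2(\eta)$, the convergence of the evidence estimate improves to almost sure convergence.
\end{remark}

For the CLT, measure the distance between kernels by $d(M,M')=\sup_{0\le g\le1}\eta(|Mg-M'g|)$. Call $Y_N$ \emph{asymptotically $\mathcal N(0,\sigma_N^2)$} if the L\'evy distance between the two laws tends to zero.

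\begin{proposition}[Asymptotic normality]\label{p:clt}
Suppose that all runs use one class $\cM$ with $\sum_i\sqrt{2^{-i}H_i(\cM)}<\infty$. Let $T^N$ be any random index with $\P(T^N\le\bar t)\to1$. Suppose that there are deterministic $t_N\le\bar t$ and $M_t^\circ\in\cM$, the latter possibly depending on $N$, such that
\begin{equation}\label{e:stab}
h|T^N-t_N|\inprob0,\qquad \max_{t\le t_N}d(M_t,M_t^\circ)\inprob0.
\end{equation}
For bounded $f$, set $f_{t_N}=f$ and $f_{t-1}=(1-h)f_t+hM_t^\circ f_t$. Then $\sqrt N\{\Gamma_{T^N}(f)-\eta(f)\}$ is asymptotically $\mathcal N(0,\sigma_N^2(f))$, where
\[
\sigma_N^2(f)=\Var_\eta(f_0)+h\sum_{t=1}^{t_N}\alpha_N^{2t}\,\Var_{\eta_{[\alpha_N^t]}}(f_t).
\]
\end{proposition}

When $\cL$ and $\varphi\cL$ are bounded, this gives CLTs for the evidence ($f=\cL$) and, by Slutsky's lemma, for posterior expectations ($f=\{\varphi-\pi(\varphi)\}\cL/\cZ$). As in \citet{Beskos}, the tuning rule enters the variance only through its limit. Here no differentiability and no rate in \eqref{e:stab} are needed. The second condition in \eqref{e:stab} cannot be dropped (Remark~\ref{r:bit}).

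\subsection*{A common recursion for NS and ANS-SMC}

The thresholds $L_t$ are non-decreasing. Hence $S_t$ is carried by $\{\cL\ge L_t\}$, and $\Gamma_{t-1}-S_t$ by $\{\cL\le L_t\}$. We can thus write $S_t=\lambda_t\Gamma_{t-1}$, where $\lambda_t:E\to[0,1]$ equals $1$ on $\{\cL>L_t\}$ and $0$ on $\{\cL<L_t\}$. Define
\[
K_t(x,\cdot)=\lambda_t(x)M_t(x,\cdot)+\{1-\lambda_t(x)\}\delta_x .
\]
This kernel accounts for ties. It agrees with $M_t$ outside the null set $\{\cL=L_t\}$, so it is $\eta$-invariant. Moreover $\Gamma_{t-1}K_t=\Gamma_{t-1}-S_t+S_tM_t$.

For either choice of $h$, iteration $t$ subtracts $hS_t$ from $\Gamma_{t-1}$ and adds the weighted new particles. Given the history up to step 3, the added measure has mean $hS_tM_t$. Let $\Delta_t$ be its deviation from that mean. Then
\begin{equation}\label{e:rec}
\Gamma_t=\Gamma_{t-1}\{(1-h)\Id+hK_t\}+\Delta_t .
\end{equation}
Both algorithms therefore apply prior-invariant kernels to an estimate of the prior and add martingale noise. Our bounds involve the step size $h$ only through $h\bar t\le\tau$, so one proof covers both. Table~\ref{t:comp} compares the results with earlier ones.

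\begin{table}[ht]
\centering\footnotesize
\caption{Scope of convergence results.}\label{t:comp}
\begin{tabular}{l|c|c|c|c}
 & Adaptive constraints & Tuned kernels & Finite-$N$ bound & CLT\\\hline
\citet{CG} & yes & no & no & yes\\
\citet{Beskos} & no & smooth rules & no & yes\\
\citet{Salomone} & yes & no & no & no\\
This paper & yes & any rule & sharp & under \eqref{e:stab}
\end{tabular}
\end{table}

\section{Random walk moves}\label{s:rw}

Let $E=\R^d$ and let $\eta$ have a density, also written $\eta$. For a symmetric probability measure $q$, the random walk Metropolis kernel is
\[
K_qg(x)=g(x)+\int\beta(x,x+z)\{g(x+z)-g(x)\}\,q(\dd z),\qquad \beta(x,y)=\min\{1,\eta(y)/\eta(x)\},
\]
with $\beta=0$ where $\eta(x)=0$. In this section we consider ANS-SMC or NS with the stopping rule \eqref{e:est} and $M_t=M_{K_{q_t},L_t}^r$. The number of steps $r\ge1$ is fixed, and $q_t$ is tuned.

The first result treats the usual covariance rule, without any regularisation or continuity assumption.

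\begin{proposition}[Empirical covariance tuning]\label{p:cov}
Let $\eta$ have finite second moments. Take $q_t=\mathcal N(0,c\widehat\Sigma_t)$, where $c>0$ and $\widehat\Sigma_t$ is the empirical covariance of the survivors. Then $\cZ^{N,T^N}\inprob\cZ$, and $\pi^{N,T^N}(\varphi)\inprob\pi(\varphi)$ for every $\varphi\in L^1(\pi)$.

The conclusion of Proposition~\ref{p:clt} also holds, with $t_N=\lfloor N\log(1/u_\epsilon)\rfloor$ for NS, and with $t_N=T$ for ANS-SMC if $\alpha^T\ne u_\epsilon$. Here $M_t^\circ$ uses the covariance of $\eta_{[\alpha_N^t]}$ in place of $\widehat\Sigma_t$, and a level $l$ with $\oF(l)=\alpha_N^t$ in place of $L_t$.
\end{proposition}

With a little continuity, the increments need not be restricted at all.

\begin{proposition}[Arbitrary symmetric increments]\label{p:rw}
Suppose that the density $\eta$ is Lebesgue-almost everywhere continuous and tends to zero at infinity. Let $\cL$ and $\varphi\cL$ be bounded and $\eta$-almost everywhere continuous. Then, for every rule choosing symmetric laws $q_t$, we have $\cZ^{N,T^N}\to\cZ$ and $\pi^{N,T^N}(\varphi)\to\pi(\varphi)$ completely.
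\end{proposition}

This covers differential evolution, in which $q_t$ is the law of a tuned multiple of the difference between two randomly chosen survivors.

\section{Discussion}\label{s:disc}

ANS-SMC can safely learn $o(N)$ bits about its kernels from its $N$ particles, and in general no more. The quantity \eqref{e:R} gives the worst-case cost of that learning.

The results have several limitations. The constants grow exponentially with $\tau$ and the errors are absolute, so the bounds do not describe efficiency in high dimension. The lower bound is proved for ANS-SMC only. It is a worst case over classes of given entropy, and a particular class may behave better. The CLT requires bounded integrands, and Proposition~\ref{p:rw} gives no rate. Finally, the estimators are in general biased, and we do not address the question in \citet{Salomone} about unbiased adaptive algorithms.

\appendix
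\section{Proofs of Propositions 1--6}

All iteration indices are at most $\bar t$, except in the proof of Proposition~\ref{p:lower}. Constants $C$ depend only on $\tau$ unless stated otherwise. Expectations of uncountable suprema are outer expectations. We always bound them by maxima over finite sets.

Let $\hV_t$ be the sum of the point masses at all particles created up to iteration $t$, each with the weight it had when created. Put
\[
V_t=\eta+h\sum_{s=1}^tS_sM_s,\qquad W_t=\hV_t-V_t=\sum_{s=0}^t\Delta_s,\qquad D_t=\Gamma_t-\eta,
\]
where $\Delta_0=D_0$. Write $V=V_{\bar t}$, $\hV=\hV_{\bar t}$ and $W^*(g)=\max_t|W_t(g)|$. Weights never increase, so $\Gamma_t\le\hV_t$. Also $S_sM_s\le\Gamma_{s-1}K_s$. These facts, \eqref{e:rec} and $\eta K_s=\eta$ give
\begin{equation}\label{e:two}
V_t\le\eta+h\sum_{s=1}^t\hV_{s-1}K_s,\qquad D_t=W_t+h\sum_{s=1}^tD_{s-1}(K_s-\Id).
\end{equation}
We use the following form of Gronwall's inequality for non-negative numbers. It follows by repeated substitution and $h^m\binom tm\le\tau^m/m!$:
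\begin{equation}\label{e:gron}
v_t(m)\le b_m+\kappa h\sum_{s<t}v_s(m+1)\ \ \forall t,m\ge0
\quad\Longrightarrow\quad v_t(0)\le\sum_{m\ge0}\frac{(\kappa\tau)^m}{m!}b_m .
\end{equation}

Reveal the particles one at a time. For deterministic bounded $g$, the process $W(g)$ is then a martingale with at most $(1+\tau)N$ increments. Each is bounded by $2\|g\|_\infty/N$, and the predictable variation is at most $V(g^2)/N$. Besides the maximal and Azuma inequalities, we use three standard facts about a martingale $X$ started at zero, with increments $\zeta_n$ and predictable variation $\langle X\rangle$.
\begin{itemize}
\item If $|\zeta_n|\le b$, then $\P(\max|X|\ge y,\ \langle X\rangle\le v)\le2\exp\{-y^2/(2v+2by)\}$ \citep{Freedman}.
\item $\E\max|X|^4\le C(\E\langle X\rangle^2+\sum_n\E\zeta_n^4)$, the Burkholder--Rosenthal inequality \citep[Theorem 2.11]{HH}.
\item Along a sequence of martingales with $|\zeta_n|\le b_N\to0$ and $\langle X\rangle\inprob\sigma^2$, a constant, the terminal value converges in law to $\mathcal N(0,\sigma^2)$ \citep[Corollary 3.1 and the remarks after it]{HH}.
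\end{itemize}

Given $\cM$, let $\widetilde\cM$ consist of $\Id$ and all Markov kernels that agree with a member of $\cM$ outside one level set of $\cL$. Its members are $\eta$-invariant, and it contains every $K_t$. A $2^{-i}$-net for $\widetilde\cM$ is formed by $\Id$ and the kernels $\I_{U(x)\notin I}Q(x,\cdot)$, where $Q$ belongs to a smallest $2^{-i-1}$-net for $\cM$ and $I$ is a closed dyadic interval of length $2^{-i-1}$. Call this net $\mathcal Q_i$. Its members satisfy $\eta Q\le\eta$, and
\begin{equation}\label{e:G}
\log|\mathcal Q_i|\le G_i:=H_{i+1}(\cM)+i+2,\qquad \sum_{i\ge0}\rho_i\le CR_N(\cM),\quad\text{where }\rho_i:=\phi_i(G_i).
\end{equation}
If $G_0\le N$, let $J$ be the largest $i$ with $G_i\le N2^{-i}$. Then
\begin{equation}\label{e:J}
G_i/N\le\rho_i=\sqrt{2^{-i}G_i/N}\quad(i\le J),\qquad \sum_{i>J}\rho_i=2^{-J}.
\end{equation}
Finally, for a given $f:E\to[0,1]$, let $\cC_m=\{P_1\cdots P_mf:P_1,\dots,P_m\in\widetilde\cM\}$.

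\begin{proof}[Proof of Proposition~\ref{p:upper}]
Since $\Id\in\widetilde\cM$, it suffices to prove
\begin{equation}\label{e:strong}
\E\max_t\sup_{P\in\widetilde\cM}|D_t(Pf)|\le CR_N(\cM).
\end{equation}
If $G_0>N$, then $\rho_0=1$ and this is trivial. Otherwise, iterate the identity in \eqref{e:two} to obtain
\begin{equation}\label{e:dyson}
D_t=W_t+\sum_{m\ge1}h^m\sum_{1\le s_1<\dots<s_m\le t}W_{s_1-1}(K_{s_1}-\Id)\cdots(K_{s_m}-\Id).
\end{equation}
This holds for each realisation, so the dependence of the kernels on the noise is harmless. Applied to $Pf$, each product expands into $2^m$ signed members of $\cC_{m+1}$. Hence
\[
\max_t\sup_P|D_t(Pf)|\le\sum_{m\ge0}\frac{(2\tau)^m}{m!}\sup_{g\in\cC_{m+1}}W^*(g).
\]
Lemma~\ref{l:chain} with $i=0$ and $g'=0$, together with \eqref{e:G}, gives \eqref{e:strong}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Here constants depend only on $\alpha$. The time $T^N$ is finite because $S_t(\cL)\le\alpha_N^t$, whereas $\Gamma_{t-1}(\cL)$ is at least the positive contribution of the first removed particles.

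\emph{The class.} Replacing $H_i$ by $\min(H_i,N)$ does not change $R_N(H)$. We may therefore assume that the integers $p_i=\lfloor H_i\rfloor-\lfloor H_{i-1}\rfloor$ are finite and eventually zero. Let $s=\alpha/4$. Divide $(1-2s,1-s)$ into intervals $B_i$ of length $s2^{-i}$, $i\ge1$. If $p_i\ge1$, divide $B_i$ into $p_i$ equal \emph{cells}. For a set $\sigma$ of cells, let $K^\sigma$ be the deterministic kernel that exchanges $B$ and $B+s$ by translation for each $B\in\sigma$, and fixes all other points. It is a measure-preserving involution, hence reversible. Let $\cK$ be the class of all $K^\sigma$.

Set $K^\sigma(x,\cdot)$ to zero for $x\in\bigcup_{j>i}\{B_j\cup(B_j+s)\}$. The loss is $2s2^{-i}\le2^{-i}$, and at most $2^{p_1+\dots+p_i}\le e^{H_i}$ kernels result. Thus $H_i(\cK)\le H_i$.

\emph{The first rule.} For a cell $B$, let $X_B$ be the number of initial particles in $B$ minus the number in $B+s$. On the event $A=\{L_1\le1-2s\}$, use $\sigma=\{B:X_B>0\}$ at iteration 1. In all other cases, and at all later iterations, use $\sigma=\emptyset$. On $A$, every particle in $(1-2s,1)$ survives and every exchange is accepted. So
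\begin{equation}\label{e:gain}
\Gamma_0K_1(\cL)=\Gamma_0(\cL)+\I_A\,\frac sN\sum_BX_B^+ .
\end{equation}
By \eqref{e:rec}, $(\Gamma_t(\cL))_{t\ge1}$ is a bounded martingale. The bias at $T'$ is therefore the mean of the last term in \eqref{e:gain}.

On $A^c$, more than $N\alpha$ initial particles lie in $(1-\alpha/2,1)$. Hoeffding's inequality gives $\P(A^c)\le e^{-N\alpha^2/2}$. For a cell $B\subset B_i$, the variable $X_B$ is symmetric, with variance $v=2Ns2^{-i}/p_i$ and fourth moment at most $v+3v^2$. H\"older's inequality, in the form $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}$, gives $\E X_B^+\ge\frac14\min(v,\sqrt v)$. Since $\sum_BX_B^+\le N$, we obtain
\[
\E\cZ^{N,T'}-\cZ\ge\frac{s^2}2\sum_{i\ge1}\phi_i(p_i)-e^{-N\alpha^2/2}.
\]
On the other hand, $1+H_i\le2+\sum_{j\le i}p_j$, and $\phi_i\le2^{-(i-j)/2}\phi_j$ for $i\ge j$. Subadditivity gives
\[
R_N(H)\le\sum_{i\ge0}\phi_i(2)+\sum_{j\ge1}\sum_{i\ge j}\phi_i(p_j)\le C\Big\{N^{-1/2}+\sum_{j\ge1}\phi_j(p_j)\Big\}.
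\]
The bias of the first rule is thus at least $c_1R_N(H)-C_1N^{-1/2}$.

\emph{The second rule.} Always use $\sigma=\emptyset$. Then $(\Gamma_t(\cL))_{t\ge0}$ is a bounded martingale. By Jensen's inequality and the same H\"older inequality, $\E|\cZ^{N,T'}-\cZ|\ge\E|\Gamma_0(\cL)-\cZ|\ge c_2N^{-1/2}$.

Use the first rule if $c_1R_N(H)\ge2C_1N^{-1/2}$, and the second otherwise.
\end{proof}

\begin{remark}\label{r:bit}
With a single cell, the first rule chooses between only two kernels. Then $\sqrt N(\cZ^{N,1}-\cZ)$ is bounded in $L^2$ and its mean stays away from zero for large $N$. It is therefore not asymptotically a centred normal variable.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{p:cons}]
(i) By linearity we may take $0\le f\le1$. Given $\delta>0$, choose $i$ with $2^{-i}\le\delta$ and set $\cG_m=\{Q_1\cdots Q_mf:Q_j\in\mathcal Q_i\}$. By \eqref{e:bracket} and \eqref{e:G}, Lemma~\ref{l:oneside} applies. It also applies to $1-f$, so $\max_t|D_t(f)|\to0$ completely. Monotonicity in $u$ gives, for each $n$,
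\begin{equation}\label{e:grid}
\sup_{0\le u\le1}|D_t(f\I_{U<u})|\le\max_{0\le j\le n}|D_t(f\I_{U<j/n})|+1/n .
\end{equation}
So the left side also tends to zero completely, uniformly in $t$. Lemma~\ref{l:top} with $\nu=\Gamma_{t-1}$ and $\nu'=S_t$ completes the proof.

(ii) Here constants also depend on $\kappa$. Domination gives $V_t\le\eta+\kappa h\sum_{s<t}\hV_s\overline M$. By induction,
\begin{equation}\label{e:mean}
\E\hV_t(g)=\E V_t(g)\le(1+\kappa h)^t\eta(g)\le e^{\kappa\tau}\eta(g)\qquad(g\ge0).
\end{equation}
With $g=|f|\I_{|f|>B}$, we have
\begin{equation}\label{e:trunc}
\cE_N(f)\le\cE_N(f\I_{|f|\le B})+2\hV(g)+2\eta(g).
\end{equation}
Letting $N$ and then $B$ tend to infinity proves the claim for $f\in L^1(\eta)$.

For bounded $\psi\ge0$, apply \eqref{e:gron} to $v_t(m)=\max\{V_t(\overline M^m\psi),\hV_t(\overline M^m\psi)\}$. This gives
\[
\max\{V(\psi),\hV(\psi)\}\le e^{\kappa\tau}\eta(\psi)+Y(\psi),\qquad Y(\psi):=\sum_{m\ge0}\frac{(\kappa\tau)^m}{m!}W^*(\overline M^m\psi).
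\]
Doob's inequality and \eqref{e:mean} give $\E W^*(\psi)^2\le C\eta(\psi^2)/N$. Since $\overline M$ is a contraction on each $L^p(\eta)$, it follows that $\E V(\psi)^2\le C\{\eta(\psi)^2+\eta(\psi^2)/N\}$. The Burkholder--Rosenthal inequality now yields
\[
\E W^*(\psi)^4\le C\big\{N^{-2}\E V(\psi^2)^2+N^{-3}\E V(\psi^4)\big\}\le C\big\{N^{-2}\eta(\psi^2)^2+N^{-3}\eta(\psi^4)\big\}.
\]
By Minkowski's inequality, the last bound also holds for $\E Y(\psi)^4$.

Let $f\in L^2(\eta)$. Pointwise, $\sum_NN^{-3}(g\wedge N)^4\le Cg^2$ and $\sum_N(g-N)^+\le g^2$. Hence $\E Y(g\wedge N)^4$ and $\E\hV((g-N)^+)$ are summable in $N$. So $\hV(g)$ is at most $e^{\kappa\tau}\eta(g)$ plus two terms that tend to zero completely. Take $B$ large in \eqref{e:trunc}.

(iii) This part uses only the convergence of $\cE_N$. For $t\le\bar t$, the quantity $S_t(\cL)-\epsilon\Gamma_{t-1}(\cL)$ is within $\cE_N(\cL)$ of $\cZ\{\xi(\alpha_N^t)-\epsilon\}$. For each $\delta>0$ there is therefore $\delta'>0$ such that, on $\{\cE_N(\cL)\le\delta'\}$, the stopping condition fails when $\alpha_N^t\ge u_\epsilon+\delta$ and holds when $\alpha_N^t\le u_\epsilon-\delta$. This proves the limits for $T^N$. For small $\delta$ and large $N$, it also gives $T^N\le\bar t$ on that event, whether or not $\alpha^T=u_\epsilon$. The limits for the estimators follow.
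\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:clt}]
We may take $0\le f\le1$. Constants may depend on $\cM$. The hypothesis gives $\sum_j\sqrt{2^{-j}G_j}<\infty$, so $R_N(\cM)\le CN^{-1/2}$ and $J\to\infty$.

\emph{Removing the random index.} By \eqref{e:two}, Doob's inequality and \eqref{e:strong},
\[
\E\max_{t\le\bar t:\ h|t-t_N|\le\delta}\sqrt N\,|D_t(f)-D_{t_N}(f)|\le C(\sqrt\delta+\delta).
\]
It therefore suffices to treat $D_{t_N}(f)$.

\emph{Removing the tuning.} Define $D_0^\circ=\Delta_0$ and $D_t^\circ=D_{t-1}^\circ\{(1-h)\Id+hM_t^\circ\}+\Delta_t$. Then $D_{t_N}^\circ(f)=\sum_{t=0}^{t_N}\Delta_t(f_t)$. Moreover, $D^\circ$ satisfies \eqref{e:dyson} with the same $W$ and with $M_s^\circ$ in place of $K_s$.

Fix $i$, and work on the event $\max_{t\le t_N}d(M_t,M_t^\circ)\le2^{-i}$, whose probability tends to one. We have $d(K_t,M_t)=0$, and all the kernels are contractions on $L^1(\eta)$. By telescoping, corresponding products $g,g'\in\cC_m$ in the two expansions satisfy $\eta(|g-g'|)\le m2^{-i}$. By Lemma~\ref{l:chain}, for large $N$ the expectation of $\sqrt N|D_{t_N}(f)-D_{t_N}^\circ(f)|$ on this event is at most
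\[
C\sum_{m\ge1}\frac{(2\tau)^m}{m!}\,m\sum_{j\ge i}\sqrt{2^{-j}G_j}.
\]
This tends to zero as $i\to\infty$. Hence $\sqrt N\{D_{t_N}(f)-D_{t_N}^\circ(f)\}\inprob0$.

\emph{The martingale.} The $f_t$ are deterministic, with values in $[0,1]$. Thus $\sqrt N\sum_t\Delta_t(f_t)$ is the terminal value of a martingale with increments bounded by $N^{-1/2}$ and predictable variation
\[
\Var_\eta(f_0)+h\sum_{t=1}^{t_N}\big[\alpha_N^t\,S_tM_t(f_t^2)-\{S_tM_t(f_t)\}^2\big].
\]
Apply Lemma~\ref{l:top} with $\nu=\Gamma_{t-1}K_t$ and $\nu'=S_tM_t$. Since $\nu-\eta=D_{t-1}K_t$, \eqref{e:strong} gives
\[
\E\big|S_tM_t(g)-\alpha_N^t\eta_{[\alpha_N^t]}(g)\big|\le CN^{-1/2},
\]
uniformly in $t$ and in deterministic $g:E\to[0,1]$. The predictable variation therefore differs from $\sigma_N^2(f)$ by $O(N^{-1/2})$ in $L^1$. As $\sigma_N^2(f)\le1+\tau$, every subsequence has a further subsequence along which $\sigma_N^2(f)$ converges. The martingale CLT applies along it, which proves the claim.
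\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cov}]
Constants may depend on the model and on the parameters of the algorithm other than $N$. For both algorithms, $u_0=\inf_N\alpha_N^{\bar t}>0$. The covariance $\Sigma(u)$ of $\eta_{[u]}$ is continuous and positive definite on $[u_0,1]$. Choose $B$ so that all eigenvalues of $c\Sigma(u)$ lie in $[2/B,B/2]$ on that interval.

Let $\cK$ be the class of Gaussian random walk Metropolis kernels whose covariances have eigenvalues in $[1/B,B]$. This set of matrices is compact and convex. On it, the Gaussian densities satisfy $|q_\Sigma-q_{\Sigma'}|\le\|\Sigma-\Sigma'\|\,w$ for an integrable function $w$, and $q_\Sigma\le B^dq_{B\mathrm I}$. By Lemma~\ref{l:metro}(b), $H_i(\cK)=O(i)$. Also $K_{q_\Sigma}\le\Id+B^dK_{q_{B\mathrm I}}$. By Lemma~\ref{l:metro}(a), the class $\cM_r(\cK)$ is dominated and has entropy $O(i)$.

Modify the algorithm by using the identity matrix whenever $c\widehat\Sigma_t$ has an eigenvalue outside $[1/B,B]$. Proposition~\ref{p:cons} applies to the modified algorithm. Applied to the coordinates and their pairwise products, it gives
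\[
\max_t\|\widehat\Sigma_t-\Sigma(\alpha_N^t)\|\inprob0 .
\]
With probability tending to one, the modification is therefore never invoked, and the two algorithms can be coupled to agree up to $\bar t$. This proves consistency.

For the CLT it remains to check the second condition in \eqref{e:stab} for the modified algorithm. By the definition of the survivors,
\[
\Gamma_{t-1}\big(U<\oF(L_t)\big)\le\alpha_N^t\le\Gamma_{t-1}\big(U\le\oF(L_t)\big).
\]
Hence \eqref{e:grid} with $f=1$ gives $\max_t|\oF(L_t)-\alpha_N^t|\inprob0$. Consider two $r$-step moves with parameters $(\Sigma,l)$ and $(\Sigma',l')$. In the proof of Lemma~\ref{l:metro}, use the bracket $[q_\Sigma\wedge q_{\Sigma'},q_\Sigma\vee q_{\Sigma'}]$ and the interval with endpoints $\oF(l)$ and $\oF(l')$. This produces a common lower bound of loss at most $C\{\|\Sigma-\Sigma'\|+|\oF(l)-\oF(l')|\}$. By \eqref{e:bracket}, that loss bounds the distance $d$ between the two moves.
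\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rw}]
For $z\in\R^d$ and $l\ge0$, define the sub-Markov kernel
\[
P_{z,l}g(x)=\I_{\cL(x)\ne l}\Big[g(x)+\frac12\sum_{y=x\pm z}\I_{\cL(x)\wedge\cL(y)\ge l}\,\beta(x,y)\{g(y)-g(x)\}\Big].
\]
By the symmetry of $q_t$, we have $K_t\ge\big(\int q_t(\dd z)P_{z,L_t}\big)^r$.

Fix a continuous $g:\R^d\to[0,1]$ and $\delta>0$. Let $(z_0,u_0)$ be a point of the compact metrisable space $\Theta=(\R^d\cup\{\infty\})\times[0,1]$. If $z_0=\infty$, put $\psi=g$. Otherwise let $\psi$ be the expression in square brackets, with $z=z_0$ and with $\I_{U(x)\vee U(y)<u_0}$ as the indicator. In both cases $\eta(\psi)=\eta(g)$, by the symmetry of $\eta(x)\beta(x,y)$. We claim that, for $\eta$-almost every $x$,
\begin{equation}\label{e:cont}
P_{z,l}g(x')\to\psi(x)\qquad\text{as }(x',z,\oF(l))\to(x,z_0,u_0).
\end{equation}
Suppose first that $z_0$ is finite. For $\eta$-almost every $x$ we have $\eta(x)>0$, and each of the points $x$ and $x\pm z_0$ has two properties: $\eta$ is continuous there, and either $\eta$ vanishes there or $U$ is continuous there and differs from $u_0$. In the first alternative the corresponding $\beta$ tends to zero. In the second, the sign of $\cL-l$ near the point is eventually that of $u_0-U$ at the point. This proves \eqref{e:cont}. If $z_0=\infty$, argue in the same way at $x$, and note that $\beta\to0$ because $\eta$ vanishes at infinity.

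Let $g_n(x)$ be the infimum of $P_{z,l}g(x')+n|x-x'|$ over all $x'$ and all $(z,l)$ for which $(z,\oF(l))$ is within $1/n$ of $(z_0,u_0)$. Then $g_n$ is Lipschitz, takes values in $[0,1]$, and lies below $P_{z,l}g$ for all such $(z,l)$. By \eqref{e:cont}, $\liminf_n g_n\ge\psi$ almost everywhere under $\eta$. Fatou's lemma gives $\eta(g_n)\ge\eta(g)-\delta/r$ for some $n$.

By compactness of $\Theta$, finitely many such functions suffice to bound every $P_{z,l}g$ from below. Integrating over $z$, each function $\int q(\dd z)P_{z,l}g$ is bounded below by a convex combination of them. Repeat this construction $r$ times. We obtain a finite set of continuous functions $g':\R^d\to[0,1]$, independent of $N$ and satisfying $\eta(g')\ge\eta(g)-\delta$, such that every $K_tg$ is bounded below by a convex combination of them.

Lemma~\ref{l:oneside} therefore applies to every continuous $f:\R^d\to[0,1]$ and to $1-f$. So $\max_t|D_t(f)|\to0$ completely. This extends to bounded, $\eta$-almost everywhere continuous $f$, because such a function lies between bounded continuous functions whose integrals are arbitrarily close. The functions $f\I_{U<u}$ are also of this kind. By \eqref{e:grid} and Lemma~\ref{l:top}, $\cE_N(f)\to0$ completely. The proof of Proposition~\ref{p:cons}(iii) finishes the argument.
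\end{proof}

\subsection{Technical Lemmata}

The first lemma says that, down to the scale $2^{-J}$, the noise obeys a Bernstein inequality with variance measured under the prior, whatever the tuning rule.

\begin{lemma}\label{l:bern}
Suppose that $G_0\le N$. Let $g:E\to[-1,1]$ and $x>0$, and put $a=\eta(|g|)+2^{-J}$. With probability at least $1-4e^{-x}$,
\[
V(|g|)+\hV(|g|)\le C(a+x/N),\qquad W^*(g)\le C\big(\sqrt{ax/N}+x/N\big).
\]
\end{lemma}

\begin{proof}
Let $\psi:E\to[0,1]$. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\{N\hV_t(\psi)-2NV_t(\psi)\}$ is a supermartingale with mean at most one. So, except with probability $e^{-x}$,
\begin{equation}\label{e:ville}
\hV_t(\psi)\le2V_t(\psi)+x/N\qquad\text{for all }t.
\end{equation}
Set $\cG_0=\{|g|\}$ and $\cG_{m+1}=\{Q\psi+1-Q1:Q\in\mathcal Q_J,\ \psi\in\cG_m\}$. Then $|\cG_m|\le e^{mG_J}$. Each $\psi\in\cG_m$ takes values in $[0,1]$ and satisfies $\eta(\psi)\le\eta(|g|)+m2^{-J}$. By \eqref{e:bracket}, each $K_s\psi$ lies below a member of $\cG_{m+1}$.

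Apply \eqref{e:ville} to every $\psi\in\cG_m$ and every $m\ge0$, with $x+m(G_J+1)$ in place of $x$. The total failure probability is at most $2e^{-x}$. Let $v_t(m)$ be the largest of the numbers $V_t(\psi)$ and $\hV_t(\psi)$ over $\psi\in\cG_m$. Outside the failure event, \eqref{e:two} and $(G_J+1)/N\le2\cdot2^{-J}$ give
\[
v_t(m)\le2\eta(|g|)+4m2^{-J}+x/N+2h\sum_{s<t}v_s(m+1).
\]
The first inequality follows from \eqref{e:gron}. It bounds the predictable variation of $W(g)$ by $C(a+x/N)/N$. Freedman's inequality then gives the second, with further failure probability at most $2e^{-x}$.
\end{proof}

\begin{lemma}\label{l:chain}
Suppose that $G_0\le N$. For $m\ge1$ and $0\le i\le J$,
\[
\E\sup\big\{W^*(g-g'):g,g'\in\cC_m\cup\{0\},\ \eta(|g-g'|)\le m2^{-i}\big\}\le Cm\sum_{j\ge i}\rho_j .
\]
\end{lemma}

\begin{proof}
Let $j\le J$. Consider any deterministic family of at most $4e^{2mG_j}$ functions $\psi:E\to[-1,1]$ with $\eta(|\psi|)\le3m2^{-j}$. Use Lemma~\ref{l:bern} with a union bound, integrate the tail, and apply \eqref{e:J}. This gives
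\begin{equation}\label{e:finite}
\E\max_\psi W^*(\psi)\le Cm\rho_j,\qquad \E\max_\psi\,(V+\hV)(|\psi|)\le Cm2^{-j}.
\end{equation}
For $g=P_1\cdots P_mf$, choose $Q_n\in\mathcal Q_j$ with $Q_n\le P_n$, and put $g_j=Q_1\cdots Q_mf$ and $b_j=1-Q_1\cdots Q_m1$. For $g=0$, put $g_j=b_j=0$. By \eqref{e:bracket}, $0\le g-g_j\le b_j$, and $\eta(b_j)\le m2^{-j}$. The pair $(g_j,b_j)$ takes at most $2e^{mG_j}$ values as $g$ varies. Since $V_t$ and $\hV_t$ increase with $t$,
\[
W^*(g-g_i)\le\sum_{j=i+1}^JW^*(g_j-g_{j-1})+(V+\hV)(b_J).
\]
The differences $g_j-g_{j-1}$ form a family as in \eqref{e:finite} at scale $j$, and the functions $b_J$ form one at scale $J$. By \eqref{e:J}, $\E\sup_gW^*(g-g_i)\le Cm\sum_{j>i}\rho_j$. Finally, the differences $g_i-g_i'$, for the pairs in the statement, form such a family at scale $i$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:oneside}
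Let $f:E\to[0,1]$. Suppose that for every $\delta>0$ there are deterministic finite sets $\cG_0=\{f\},\cG_1,\dots$ of $[0,1]$-valued functions, with $\log|\cG_m|=o(N)$ for each $m$, that have the following property. For $g\in\cG_m$ and $t\le\bar t$, the function $K_tg$ is bounded below by a convex combination of functions $g'\in\cG_{m+1}$ with $\eta(g')\ge\eta(g)-\delta$. Then $\max_t\{-D_t(f)\}^+\to0$ completely.
\end{lemma}

\begin{proof}
By \eqref{e:rec}, with the convention $0^0=1$,
\[
D_t=\sum_{s=0}^t(1-h)^{t-s}\Delta_s+h\sum_{s=1}^t(1-h)^{t-s}D_{s-1}K_s .
\]
By summation by parts, the first sum applied to $g$ is at most $2W^*(g)$ in absolute value. Let $v_t(m)=\max_{g\in\cG_m}\{-D_t(g)\}^+$, which is at most one. For $g\in\cG_m$, the hypothesis gives
\[
-D_{s-1}(K_sg)=\eta(g)-\Gamma_{s-1}(K_sg)\le\delta+v_{s-1}(m+1).
\]
Hence \eqref{e:gron} applies with $\kappa=1$ and $b_m=\min\{1,\tau\delta+2\max_{g\in\cG_m}W^*(g)\}$. For every $n$ we obtain
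\[
\max_tv_t(0)\le e^\tau\Big\{\tau\delta+2\max_{m\le n}\max_{g\in\cG_m}W^*(g)\Big\}+\sum_{m>n}\frac{\tau^m}{m!}.
\]
Azuma's inequality gives $\P(W^*(g)>y)\le2e^{-Ny^2/C}$, and the maximum is over $e^{o(N)}$ functions. It therefore tends to zero completely. Take $\delta$ small and $n$ large.
\end{proof}

\begin{lemma}\label{l:top}
Let $\nu$ be a probability measure and let $0\le\nu'\le\nu$ have mass $u$. Suppose that $\nu'$ is carried by $\{\cL\ge l\}$ and $\nu-\nu'$ by $\{\cL\le l\}$. Then, for $f:E\to[0,1]$,
\[
|\nu'(f)-\eta(f\I_{U<u})|\le|(\nu-\eta)(f\I_{U<u})|+|(\nu-\eta)(\I_{U<u})|.
\]
\end{lemma}

\begin{proof}
If $\oF(l)<u$, then $\{\cL\ge l\}\subseteq\{U<u\}$, so $\nu'\le\I_{U<u}\,\nu$. Otherwise $\{\cL\le l\}\subseteq\{U\ge u\}$, so $\nu'\ge\I_{U<u}\,\nu$. In either case $|\nu'(f)-\nu(f\I_{U<u})|$ is at most the difference between the two masses, which is $|u-\nu(U<u)|=|(\nu-\eta)(\I_{U<u})|$.
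\end{proof}

\end{document}
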